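# LOCAL RANDOM SEARCH UNDER ADDITIVE NOISE: WHEN NOISE CAN REPLACE GLOBAL SEARCH

Claude

*Autonomous unpublished manuscript*

## §1. Devroye and Krzyżak's analysis of unaltered random search

Devroye and Krzyżak (2002) studied the search that takes one noisy observation per probe and keeps the point with the lowest observation. For i.i.d. probes, they showed that convergence on all problems is equivalent to stability of the noise, in the sense of extreme value theory. They then let the $n$-th probe be global with probability $\alpha_n$ and arbitrary otherwise. Their Theorem 3 guarantees convergence under stable noise when a positive fraction of the probes is global, and states that this is needed in the worst case. They also remark that some global search cannot be avoided.

Usually the other probes are local steps from the best point. We ask how far the global share can then be reduced, and find that for some noises it can be zero. The unaltered algorithm performs a form of simulated annealing, whose inverse temperature is the hazard rate $h$ of the left tail of the noise.

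Our results concern bounded objective functions and reversible local steps that may revisit the best point or its vicinity. Except in Theorem 3, $h$ is nondecreasing.

* On a finite connected graph with a nonconstant objective, purely local search converges in probability if and only if $h\to\infty$ and $\int^\infty he^{-\Delta h}=\infty$. Here $\Delta$ is an explicit depth, different from that of simulated annealing (Theorem 1).
* On a compact connected set, convergence for all bounded Borel functions requires $h\to\infty$ and $\liminf h(t)/\log t=0$. For concave $h$ this is also sufficient (Theorem 2).
* Monotonicity cannot be dropped from Theorem 1. A stable noise satisfying the integral test can drive the search to a wrong point with probability tending to one (Theorem 3).
* When $h(t)/\log t\to\infty$, we find the exact condition on $\alpha_n$ for convergence on all finite graphs (Theorem 4). For normal noise, $\alpha_n=\exp(-(\log n)^p)$ works if and only if $p<1/2$.

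## §2. Formulation of the problem

The domain $\mathcal X$ is a finite set or a compact subset of $\mathbb R^d$, and is the support of a probability measure $\mu$. The function $Q$ is bounded and Borel measurable, with essential infimum $q_\mu$. Steps are made by a Markov kernel $K$ for which $\mu(dx)K(x,dy)$ is symmetric and, for some $N$ and $c>0$,
$$K^N(x,\cdot)\ge c\mu\quad\text{for all }x. \tag{1}$$

In *local random search*, $X_1$ has any law absolutely continuous with respect to $\mu$. We observe $Y_n=Q(X_n)+\eta_n$, where $\eta_n$ is independent of $X_n$ and the past and has distribution function $G$. The point $X_n^*$ is the earliest of $X_1,\dots,X_n$ with the smallest observation, and $X_{n+1}$ is drawn from $K(X_n^*,\cdot)$. The search *converges* if $Q(X_n^*)\to q_\mu$ in probability. Null sets are almost surely never probed, so we assume $q_\mu=0$ and $0\le Q\le M$.

Put $H(t)=G(-t)$. We assume throughout that, beyond some $t_*$,
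$$H(t)=H(t_*)\exp\Big(-\int_{t_*}^t h(u)\,du\Big)>0,$$
where $h$ is positive, right-continuous and locally bounded. Thus $w=hH$ is the density of $-\eta_1$ there. For large $n$, define $a_n$ by $H(a_n)=1/n$.

The noise is **stable** if $H(t+\epsilon)/H(t)\to0$ for all $\epsilon>0$. It is **regular** if $h$ is nondecreasing on $[t_*,\infty)$ for a suitable $t_*$, that is, if $\log G$ is concave near $-\infty$. The condition $h\to\infty$ implies stability, and is equivalent to it for regular noise.

The letters $c,C$ denote positive constants that depend only on the problem and the noise.

## §3. Noise and annealing: a brief survey

Stable extremes were characterized by Gnedenko (1943) and Geffroy (1958). Their relevance to pure random search was noticed by Rubinstein and Weissman (1979). Recent work such as that of Zhou and Jiang (2026) keeps the probes independent and controls the noise by averaging and thresholds.

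Hajek (1988) found the exact cooling condition for simulated annealing on a finite graph. Gelfand and Mitter (1989), Gutjahr and Pflug (1996) and Bouttier and Gavra (2019) allow noisy evaluations whose accuracy improves with time. Ball, Fink and Bowler (2003) use the sampling error itself in place of a temperature. In these methods each comparison uses fresh estimates, and the user controls the cooling. Here the noise law is fixed and a stored record is to be beaten.

Antipov and Doerr (2024) show, for a benchmark with noise in the argument, that omitting re-evaluations can make an evolutionary algorithm more robust. Hazard rates also govern the adaptive walks with quenched noise and a linear trend of Park, Szendro, Neidhart and Krug (2015). We know of no earlier criterion for global convergence of the algorithm of §2.

Two techniques are borrowed. Balancing the flows across a cut, as in Lemma 3, is the method of Connors and Kumar (1989). Combining loss of memory with bounds on the variation of invariant measures goes back, in annealing, to Mitra, Romeo and Sangiovanni-Vincentelli (1986) and Anily and Federgruen (1987). Lemma 2 is a one-sided, unnormalized form of that variation argument.

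## §4. The record process

Let $T_n=-\min_{i\le n}Y_i$ and $V_n=-\min_{i\le n}\eta_i$. Then $V_n-M\le T_n\le V_n$, and $T_n\to\infty$ almost surely.

We use the level of the record as a clock. For $t\ge T_1$, let $\xi_t=X_n^*$, where $n$ is the last index with $T_n\le t$. Every new record counts as a jump of $\xi$, even if it is set at the current point. Define
$$Z_t(x)=\int K(x,dy)H(t+Q(y)),\qquad r_t(x,dy)=\frac{K(x,dy)\,w(t+Q(y))}{Z_t(x)}.$$
The total rate $r_t(x,\mathcal X)$ is at most the supremum of $h$ on $[t,t+M]$.

**LEMMA 1.**

A. *From level $\max(T_1,t_*)$ on, $\xi$ is a Markov jump process with rates $r_t$. If it is at $x$ at level $s$, its next jump comes after level $t$ with probability $Z_t(x)/Z_s(x)$, and lands in $dy$ with probability $K(x,dy)H(s+Q(y))/Z_s(x)$.*

B. *The measure $\pi_t(dx)=w(t+Q(x))Z_t(x)\mu(dx)$ is reversible for $r_t$.*

C. *If $h\to\infty$ and $\mathbb P\{\xi\text{ visits }A\text{ during }[t,t+M+2]\}\to0$, then $\mathbb P\{X_n^*\in A\}\to0$.*

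D. *If $h$ is bounded and $\mu(A)>0$, then $\mathbb P\{X_n^*\in A\}\not\to0$.*

PROOF. Between records the probes are i.i.d. Given the path up to level $s$, with $\xi_s=x$, the next record is therefore distributed as one probe conditioned on $-Y>s$. Its position and level have joint law $K(x,dy)w(t+Q(y))\,dt/Z_s(x)$ on $t>s$. This gives A.

Part B holds because
$$\pi_t(dx)r_t(x,dy)=\mu(dx)K(x,dy)\,w(t+Q(x))\,w(t+Q(y)).$$

If $h\to\infty$, then $nH(a_n+1)\to0$ and $nH(a_n-1)\to\infty$. Hence $T_n\in[a_n-M-1,a_n+1]$ with probability tending to one. Since $X_n^*=\xi_{T_n}$, C follows.

For D, let $0\le f\le1$, and consider the event that exactly one record is set by probes $n+1,\dots,2n$. When $T_n\ge t_*$, this gives
$$\mathbb E\{f(X_{2n}^*)\mid\text{first }n\text{ steps}\}\ge e^{-M\sup h}\,(Kf)(X_n^*)\; nH(T_n)(1-H(T_n))^{n-1}.$$
Now $nH(V_n)$ has an exponential limit law, and $1\le H(T_n)/H(V_n)\le e^{M\sup h}$. So $nH(T_n)(1-H(T_n))^{n-1}$ is bounded away from zero in probability. Thus $\mathbb Ef(X_n^*)\to0$ implies $\mathbb E(Kf)(X_n^*)\to0$. Starting from $f=1_A$ and iterating $N$ times would contradict (1). □

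The next lemma keeps the process in a good region, however fast the later cooling may be.

**LEMMA 2.** *Let $t_*\le s\le t\le t'$. For $u\in[s,t']$, let $\nu_u$ be a positive multiple of $\pi_u$, with $\mu$-densities that are uniformly bounded, right-continuous in $u$ and of bounded variation in $u$. Let $D$ be the $\mu$-integral of their total decrease (negative variation) over $[s,t']$. If the law of $\xi_s$ is at most $\nu_s$, then*
$$\mathbb P\{\xi\text{ visits }A\text{ during }[t,t']\}\le D+\nu_t(A)+\int_t^{t'}\!\!\int_A r_u(x,\mathcal X)\,\nu_u(dx)\,du.$$

PROOF. Let $\Lambda_u$ be the generator with rates $r_u$. For $u\le t$, let $f_u(x)$ be the probability of the event given $\xi_u=x$. For $u\ge t$, let $g_u(x)$ be the corresponding probability that some jump in $(u,t']$ lands in $A$. Then $f_t\le1_A+g_t$ and $g_{t'}=0$. The backward equations give
$$\partial_uf_u=-\Lambda_uf_u,\qquad \partial_ug_u\ge-\Lambda_ug_u-r_u(\cdot,A).$$

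By Lemma 1B, $\nu_u(\Lambda_uf)=0$ for bounded $f$. Split $D=D_1+D_2$ at level $t$. As $0\le f_u,g_u\le1$, integration by parts yields
$$\nu_s(f_s)\le\nu_t(f_t)+D_1,\qquad \nu_t(g_t)\le D_2+\int_t^{t'}\!\!\int r_u(x,A)\,\nu_u(dx)\,du.$$
The probability sought is at most $\nu_s(f_s)$. Reversibility puts the last integral in the stated form. □

## §5. Local random search on a finite graph

In a *finite problem*, $\mathcal X$ is finite, $Q$ is not constant, $K$ is irreducible, and $K(x,x)>0$ for all $x$. Then (1) holds. The pairs $xy$ with $K(x,y)>0$, loops included, are the edges. The **height** of $xy$ is $Q(x)+Q(y)$.

Let $S=\{Q=0\}$. For $x\notin S$, let $B(x)$ be the least $b$ such that a path with all edge heights at most $b$ joins $x$ to $S$. Define
$$\Delta=\max_{x\notin S}\,(B(x)-2Q(x))_+ .$$

**THEOREM 1.** *For a finite problem with regular noise, local random search converges if and only if*
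$$h(t)\to\infty\quad\text{and}\quad\int_{t_*}^\infty h(t)e^{-\Delta h(t)}\,dt=\infty. \tag{2}$$
*In particular, a regular noise gives convergence on every finite problem if and only if*
$$h(t)\to\infty\quad\text{and}\quad\liminf_{t\to\infty}\frac{h(t)}{\log t}=0. \tag{3}$$

EXAMPLES. On a path with values $1,5,5,0$, Hajek's depth is 4, while $\Delta=8$.

If $H(t)=\exp(-t\log\log t)$ for large $t$, every finite problem is solved without a single global probe. If $H(t)=\exp(-ct\log t)$, the search converges if and only if $c\Delta\le1$. This is the family of Geffroy that Devroye and Krzyżak give as stable but not strongly stable, and it plays the part of the logarithmic cooling schedules.

Normal noise gives convergence if and only if $\Delta=0$. The proof shows that $\Delta=0$ forces every point to have a path to $S$ along which $Q$ does not increase. □

Let $\kappa$ be the least positive entry of $K$. Let $\delta$ be the least positive difference between numbers of the form $Q(x)+Q(y)$, so that $Q\ge\delta$ off $S$. Let $L(x)$ be the least height of an edge at $x$. A jump from $x$ along an edge of height $L(x)$ is called **greedy**.

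For regular stable noise and integers $j>h(t_*)$, put $t_j=\inf\{t:h(t)\ge j\}$. Split $[t_j,t_{j+1})$ into $I_j=[t_j,t_{j+1}-M)$, which may be empty, and a remainder $I_j'$ of length at most $M$. Given a starting point, a starting level and a hitting time $\sigma$, write
$$m_j(x)=j\,e^{jL(x)}\int_{I_j}\mathbb P\{\xi_t=x,\ t<\sigma\}\,dt,$$
where the integrand is zero before the start.

**LEMMA 3.** *Consider a finite problem. In B and C, assume that the noise is regular and stable.*

A. *If $x\to y$ is greedy, the next jump from $x$ lands at $y$ with probability at least $\kappa$. From any state at level $t$, the expected number of non-greedy jumps in $[t,t+v]$ is at most $C(1+v)\exp(-\frac\delta2\inf_{u\ge t}h(u))$.*

B. *For an edge $xy$, the expected number of jumps $x\to y$ in $I_j$, up to and including $\sigma$, lies between two constant multiples of $m_j(x)e^{-j(Q(x)+Q(y))}$.*

C. *Let $yz$, with $y\in U$ and $z\notin U$, be a lowest edge leaving a set $U$, and let $\ell$ be its height. Then*
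$$m_j(z)\le C\sum_{x\in U}m_j(x)+Ce^{j\ell}.$$

PROOF. If $x\to y$ is greedy, then $Z_s(x)\le H(s+Q(y))$, and Lemma 1A gives the first claim. If it is not, then
$$r_u(x,y)\le \frac{w(u+Q(y))}{\kappa H(u+Q(y)-\delta)}.$$
The integral of this over $[t,t+\delta/2]$ is at most
$$\frac{H(t+Q(y))}{\kappa H(t+Q(y)-\delta/2)}\le\frac1\kappa\exp\Big(-\frac\delta2\inf_{u\ge t}h(u)\Big).$$
Summing over edges and over such intervals proves A.

For $t\in I_j$ we have $j\le h<j+1$ on $[t,t+M]$. Hence $r_t(x,y)$ is within constant factors of $je^{-j(Q(x)+Q(y)-L(x))}$, which proves B.

During $I_j$, the number of jumps $z\to y$ exceeds the number of exits from $U$ by at most one. Taking expectations and using B proves C. □

PROOF OF THEOREM 1. Assume (2).

*The process reaches $S$.* Start at any point and level, and let $\sigma$ be the hitting time of $S$. We show that $\sigma<\infty$ almost surely. First,
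$$B(x)\le L(x)+\Delta\qquad(x\notin S). \tag{4}$$
Indeed, let $x\to y$ be greedy. The loop at $x$ gives $Q(y)\le Q(x)$. If $y\in S$, then $B(x)=L(x)$. Otherwise $B(x)\le\max(L(x),B(y))$, and $B(y)\le2Q(y)+\Delta\le L(x)+\Delta$.

Suppose that $\Delta=0$. Let $A$ be the set reachable from a given point by greedy jumps. If $A$ missed $S$, choose $z\in A$ minimizing $L$. By (4), a path with heights at most $L(z)$ joins $z$ to $S$. By induction along the path, each step is greedy and stays in $A$, a contradiction. So a greedy path leads from every point to $S$, and Lemma 3A gives $\sigma<\infty$.

Suppose now that $\Delta>0$. As $|I_j'|\le M$, the integral in (2) diverges if and only if
$$\sum_j je^{-j\Delta}|I_j|=\infty. \tag{5}$$
Jumps are counted up to and including $\sigma$. Fix $b$. Let $U$ consist of $S$ and all points $x$ with the following properties:

(i) $L(x)\le b$ and $\sum_jm_j(x)e^{-jb}<\infty$;

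(ii) if $L(x)=b$, the expected number of jumps from $x$ is finite.

Note that $m_j=0$ on $S$. We claim that no edge of height at most $b$ leaves $U$. Otherwise let $yz$ be a lowest leaving edge, with $z\notin U$ and height $\ell\le b$. Then $L(z)\le\ell$. If $\ell<b$, Lemma 3C gives (i) for $z$, and (ii) is vacuous. So $z\in U$, a contradiction.

If $\ell=b$, we count the exits from $U$. No jump from $S$ is counted. Points with $L(x)=b$ contribute a finite expectation by (ii). An exit from a point with $L(x)<b$ uses an edge of height at least $b$, and so is not greedy. By Lemma 3, the expected number of such exits is at most $Cm_j(x)e^{-jb}$ in $I_j$, and at most $Ce^{-\delta j/2}$ in $I_j'$. Both bounds are summable, and a bounded range of initial levels contributes a finite amount.

Thus the expected number of exits from $U$ is finite, and so is that of jumps $z\to y$. Lemma 3B gives (i) for $z$. If $L(z)=b$, then $z\to y$ is greedy, and Lemma 3A gives (ii). Again $z\in U$, and the claim is proved.

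Taking $b=B(x)$, we find that $x\in U$. By (i) and (4),
$$\sum_j je^{-j\Delta}\int_{I_j}\mathbb P\{\xi_t=x,\ t<\sigma\}\,dt<\infty.$$
Summing over $x\notin S$ and using (5), we obtain $\mathbb P\{\sigma=\infty\}=0$.

*The process is then in $S$ with high probability.* On $I_j$, take
$$\nu_u=\frac{\pi_u}{\kappa\,\min_x\mu(x)\;w(u)H(u)}.$$
This measure gives mass at least one to each point of $S$. Its density is a constant times
$$\sum_yK(x,y)\cdot\frac{h(u+Q(x))}{j}\cdot\frac j{h(u)}\cdot\frac{H(u+Q(x))H(u+Q(y))}{H(u)^2}.$$
Terms with $x,y\in S$ are constant in $u$. In every other term the three fractions are monotone, the first two are at most 2, and the third is at most $e^{-\delta j}$. So $D$ and $\nu_u(S^c)$ are at most $Ce^{-\delta j}$.

By Lemma 2 with $t'=t$, a process that is in $S$ at some level of $I_j$ is outside $S$ at any given later level of $I_j$ with probability at most $Ce^{-\delta j}$. By continuity, this includes the right endpoint. Jumps out of $S$ are not greedy, so one occurs in $I_j'$ with probability at most $Ce^{-\delta j/2}$.

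Now start in $S$ at a level $s\ge t_i$. Cut $[s,t]$ at the endpoints of these intervals, and consider the first piece that ends outside $S$. This gives
$$\mathbb P\{\xi_t\notin S\}\le C\sum_{j\ge i}e^{-\delta j/2}\qquad\text{for all }t\ge s.$$
The actual process reaches $S$ after every $t_i$, so the strong Markov property gives $\mathbb P\{\xi_t\notin S\}\to0$. By Lemma 3A, the probability of a visit to $S^c$ during $[t,t+M+2]$ also tends to zero. Lemma 1C gives convergence.

*Necessity.* If $h$ is bounded, apply Lemma 1D. Assume then that $h\to\infty$ and that the integral in (2) is finite. Then $\Delta>0$, and the series in (5) converges.

Choose $x_0\notin S$ with $b=B(x_0)=2Q(x_0)+\Delta$. Let $A$ be the set joined to $x_0$ by edges of height less than $b$. Then $A$ misses $S$, edges leaving $A$ have height at least $b$, and $L<b$ on $A$. Start from $x_0$ at level $t_i$, and let $\sigma$ be the exit time from $A$. As $L(x_0)\le b-\Delta$, the bound
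$$m_j(x)e^{-jb}\le C\big(je^{-j\Delta}|I_j|+e^{-j\delta}\big) \tag{6}$$
holds for $x=x_0$. A lowest edge leaving a nonempty proper subset of $A$ has height at most $b-\delta$ and ends in $A$. So Lemma 3C extends (6) to all of $A$, one point at a time.

Exits from $A$ are not greedy. Parts A and B of Lemma 3 therefore give
$$\mathbb P\{\sigma<\infty\}\le C\sum_{j\ge i}\big(je^{-j\Delta}|I_j|+e^{-j\delta/2}\big)<1$$
for large $i$. All edges have positive rates, so the actual process has $\mathbb P\{\xi_{t_i}=x_0\}>0$ for large $i$. With positive probability, then, $X_n^*\in A$ for all large $n$.

*All finite problems.* The integral in (2), stopped at $t$, is at least $(t-t_*)h(t_*)e^{-\Delta h(t)}$. Under (3) this is unbounded for every $\Delta$. If instead $h(t)\ge c\log t$ eventually, the integral is finite for large $\Delta$. Every $\Delta>0$ occurs, on the path with values $1,1+\Delta,0$. □

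## §6. Local random search on a compact set

Let $\mathcal X\subset\mathbb R^d$ be compact and connected. Assume that, for some $\kappa,\rho>0$,
$$K(x,dy)\ge\kappa\,1_{[\|x-y\|\le\rho]}\,\mu(dy). \tag{7}$$
This implies (1). Indeed, cover $\mathcal X$ by $N$ relatively open balls of radius $\rho/4$. Each has positive measure, and any two are linked by a chain of $N$ successively intersecting balls, repetitions allowed.

Call $K$ *strictly local* if there are Borel sets $A\subset A'$ such that $A$ has diameter at most $\rho$, $\mu(A)>0$, $\mu(A')<1$, and $K(x,A')=1$ for $x\in A$. For example, take the uniform measure on the unit cube, make steps uniform in a small ball, and probe the current point again when a step would leave the cube.

**THEOREM 2.** *Let $\mathcal X$ be compact and connected, assume (7), and let the noise be regular. If (3) holds and $h$ is eventually concave, then local random search converges for every bounded Borel function $Q$. Conversely, if $K$ is strictly local and the search converges for every bounded Borel $Q$, then (3) holds.*

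The tail $H(t)=\exp(-t\log\log t)$ meets the conditions of the first part.

PROOF. We begin with loss of memory. Let $h(k)\ge1$ and put $\beta_k=h(k+1+M)$. On $[k,k+1]$ we have $r_u\ge e^{-M\beta_k}K$, and the total rate is at most $\beta_k$. Considering paths with exactly $N$ jumps, we get from (1)
$$\mathbb P\{\xi_{k+1}\in\cdot\mid\xi_k=x\}\ge c\,e^{-(NM+1)\beta_k}\mu. \tag{8}$$
Under (3) these coefficients have an infinite sum, as at the end of the previous proof. By coupling, the laws of $\xi_t$ arising from any two starts approach each other in total variation. We may therefore choose a convenient start.

Fix $\epsilon>0$ and a large $s$. By concavity, $h(u+M)\le2h(u)$ for $u\ge s$. For $a\in[3\epsilon,4\epsilon]$, take
$$\nu_u=\frac{e^{ah(u)}}{w(u)H(u)}\,\pi_u.$$
Its density is $\int K(x,dy)\,\omega_u(Q(x),Q(y))$, where
$$\omega_u(p,q)=\frac{h(u+p)}{h(u)}\exp\Big(ah(u)-\int_u^{u+p}h-\int_u^{u+q}h\Big).$$
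Put $z=p+q-a$. Monotonicity and concavity give, for almost all $u\ge s$,
$$\omega_u\le2e^{-zh(u)},\qquad \partial_u\log\omega_u\ge-h'(u)\Big(z+\frac1{h(u)}\Big).$$
The total decrease of $\omega_u$ over $[s,\infty)$ is thus at most
$$2\int_{h(s)}^\infty(z+1/\beta)_+\,e^{-z\beta}\,d\beta.$$
The integral of this bound over all real $z$ equals $2\int_{h(s)}^\infty e\beta^{-2}\,d\beta=2e/h(s)$. By Fubini's theorem, some $a\in[3\epsilon,4\epsilon]$ gives
$$D\le\frac{2e}{\epsilon h(s)}\quad\text{over all of }[s,\infty).$$
Fix this $a$.

The set $\{Q\le\epsilon\}$ has a subset of positive measure and diameter at most $\rho$. By (7), the pairs with $Q(x),Q(y)\le\epsilon$ have positive $\mu(dx)K(x,dy)$-measure. On these pairs
$$\omega_s\ge\exp(3\epsilon h(s)-2\epsilon h(s+\epsilon)),$$
which tends to infinity with $s$. So $\nu_s$ has mass at least one for large $s$. We start the process at level $s$ with law $\nu_s/\nu_s(\mathcal X)\le\nu_s$.

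For $A=\{Q>5\epsilon\}$ we have $\nu_u(A)\le2e^{-\epsilon h(u)}$, and the total rate is at most $2h(u)$. Lemma 2 gives
$$\limsup_{t\to\infty}\mathbb P\{\xi\text{ visits }A\text{ during }[t,t+M+2]\}\le\frac{2e}{\epsilon h(s)}.$$
By loss of memory, the same bound holds for the actual process. Let $s\to\infty$ and apply Lemma 1C. This proves the first part.

For the converse, Lemma 1D rules out bounded $h$. Suppose that $h(t)\ge c\log t$ eventually. Take $A,A'$ from the definition of strict locality, and put $\theta=2/c$. Let $Q=1$ on $A$, $Q=2+\theta$ on $A'\setminus A$, and $Q=0$ elsewhere.

By (7), the rate of leaving $A$ is at most $Cw(u+2+\theta)/H(u+1)$. Its integral over $[k,k+1]$ is at most
$$C\,\frac{H(k+2+\theta)}{H(k+2)}\le Ce^{-\theta h(k)}\le Ck^{-2}.$$
By (8), $\mathbb P\{\xi_k\in A\}>0$ for large $k$. So with positive probability the process eventually stays in $A$, where $Q=q_\mu+1$. □

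## §7. A stable noise that leads the search astray

For pure random search, stability suffices without any regularity. For local search, an oscillating hazard rate can pump the process out of the global minimum.

**THEOREM 3.** *Consider a finite problem on the path $x_1x_2x_3x_4x_5$, with loops, where $Q$ takes the values $0,8,6,14,2$. For $k\ge16$, put $\beta_k=\log\log k$ and*
$$h=\beta_k\ \text{ on }[10k,10k+9),\qquad h=\beta_k^2\ \text{ on }[10k+9,10k+10).$$
*This noise is stable, satisfies (3), and satisfies (2) for every $\Delta$. Yet $\mathbb P\{X_n^*=x_5\}\to1$, even if the search starts at the minimum $x_1$.*

PROOF. The claims about the noise follow from $h\to\infty$ and $h(t)=o(\log t)$.

The greedy jumps are $x_2\to x_1$, $x_4\to x_5$, and the loops at $x_1,x_3,x_5$. By Lemmas 1A and 3A, from any state at a high level, with probability $1-o(1)$ there is a jump within one unit and no non-greedy jump within ten units. In particular, whatever the state at level $10k-1$, we have $\xi_{10k}\in\{x_1,x_3,x_5\}$ with probability $1-o(1)$.

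For $u\in[10k,10k+1)$, the hazard rate equals $\beta_k$ throughout $[u,u+8]$. The total rates at $x_1$ and $x_2$ then equal $\beta_k$, and
$$r_u(x_1,x_2)\ge\kappa e^{-8\beta_k},\qquad r_u(x_2,x_3)\ge\kappa e^{-6\beta_k}.$$
So the process passes from $x_1$ to $x_3$ during this interval with probability at least $\frac12\kappa^2e^{-15\beta_k}$. Once at $x_3$, it stays there until level $10k+4$ with probability $1-o(1)$.

For $u\in[10k+4,10k+5)$, the hazard rate equals $\beta_{k+1}$ throughout $[u+6,u+14]$. So the process jumps from $x_3$ to $x_4$ during this interval with probability at least $\kappa e^{-9\beta_{k+1}}$. It then falls to $x_5$ and stays there until level $10k+9$ with probability $1-o(1)$. Thus, for large $k$, every state at level $10k-1$ leads to $x_5$ at level $10k+9$ with probability at least $e^{-25\beta_k}$.

The rate of leaving $x_5$ is at most $w(u+14)/(\kappa H(u+2))$. For an integer $i\ge10k-1$, its integral over $[i,i+1]$ is at most
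$$\frac{H(i+14)}{\kappa H(i+3)}\le\frac{e^{-\beta_k^2}}{\kappa},$$
because $[i+3,i+14]$ contains a unit interval on which $h\ge\beta_k^2$.

Given the start, $p_k=\mathbb P\{\xi_{10k-1}\ne x_5\}$ therefore satisfies, for large $k$,
$$p_{k+1}\le(1-e^{-25\beta_k})\,p_k+10\kappa^{-1}e^{-\beta_k^2}.$$
Since $\sum_ke^{-25\beta_k}=\infty$ and $e^{-\beta_k^2}=o(e^{-25\beta_k})$, we get $p_k\to0$. Lemmas 3A and 1C finish the proof. □

## §8. How many global probes do thin tails need?

For regular noise with $\liminf h(t)/\log t>0$, Theorem 1 shows that local steps alone are not enough. We now draw $X_{n+1}$ from $\alpha_n\mu+(1-\alpha_n)K(X_n^*,\cdot)$, where $\alpha_n\in[0,1]$ is deterministic. The relevant condition is
$$\sum_n\alpha_nH(a_n-\epsilon)=\infty\quad\text{for all }\epsilon>0. \tag{9}$$

**THEOREM 4.** *Let the noise be regular. If $\liminf h(t)/\log t>0$ and the mixed search converges on every finite problem, then (9) holds. If $h(t)/\log t\to\infty$ and (9) holds, then $Q(X_n^*)\to q_\mu$ almost surely on every finite problem.*

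For standard normal noise, $nH(a_n-\epsilon)=\exp(\epsilon\sqrt{2\log n}+O(1))$. So (9) says that $\sum_n\alpha_nn^{-1}e^{\epsilon\sqrt{\log n}}=\infty$ for all $\epsilon>0$. This gives the exponent $1/2$ announced in §1.

PROOF. At most $1/H(t)$ indices have $a_n\le t$. Grouping the $a_n$ in intervals of length $\theta/2$ gives
$$\sum_nH(a_n+\theta)\le O(1)+\sum_{k\ge 2t_*/\theta}\exp\Big(-\frac\theta2\,h(k\theta/2)\Big). \tag{10}$$
This is finite for large $\theta$ if $\liminf h(t)/\log t>0$, and for all $\theta>0$ if $h(t)/\log t\to\infty$. Note also that each probe falls on the current best point with probability at least $\gamma=\min(\kappa,\min_x\mu(x))$.

*Sufficiency.* Let $s\ge t_*$, and consider a step with $X_n^*\in S$ and $s\le T_n<s+\delta/2$. The search leaves $S$ with probability at most $H(s+\delta)$. The record passes $s+\delta/2$ with probability at least $\gamma H(s+\delta/2)$, so the expected number of such steps is at most the reciprocal of this number. The expected number of exits made at such steps is thus at most $\gamma^{-1}e^{-\delta h(s)/2}$.

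This bound is summable over multiples $s$ of $\delta/2$. So almost surely $X_n^*$ is eventually always in $S$ or eventually always outside $S$.

By (10) and the Borel–Cantelli lemma, $V_n\le a_n+\delta/2$ eventually. In the second case, therefore, $T_n\le V_n-\delta\le a_n-\delta/2$ eventually. Probe $n+1$ then sets a record in $S$ with conditional probability at least $\alpha_n\mu(S)H(a_n-\delta/2)$. By (9) and the conditional Borel–Cantelli lemma, the second case has probability zero.

*Necessity.* Suppose that $\sum_n\alpha_nH(a_n-3\epsilon)<\infty$, and choose $\theta$ so that (10) is finite. Take a three-point path with values $\epsilon,\ \theta+3\epsilon,\ 0$, and start at its first point $x$.

Run an auxiliary experiment in which probe $n+1$ is always drawn from $\alpha_n\mu+(1-\alpha_n)K(x,\cdot)$. Let $T_n'$ be the largest $-Y_i$, $i\le n$, among the probes at $x$. Call probe $n+1$ an *intrusion* if it is not at $x$ and $-Y_{n+1}>T_n'$. The search agrees with this experiment until the first intrusion.

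Let $n_k$ be the first $n$ with $a_n\ge k\epsilon$, so that $n_k\ge1/H(k\epsilon)$. For large $k$,
$$\mathbb P\{T'_{n_k}<(k-2)\epsilon\}\le\exp\big(-\gamma n_kH((k-1)\epsilon)\big)\le\exp\big(-\gamma e^{\epsilon h((k-1)\epsilon)}\big).$$
This is summable, so $T_n'\ge a_n-3\epsilon$ eventually, almost surely. The probability that probe $n+1$ is not at $x$ and has $-Y_{n+1}>a_n-3\epsilon$ is at most
$$H(a_n+\theta)+\alpha_nH(a_n-3\epsilon),$$
which is summable too. Hence there are almost surely finitely many intrusions.

Choose $m$ so that with positive probability there is no intrusion after time $m$. Moving the first $m$ probes to $x$, with the same noises, can only increase each $T_n'$. Those probes all fall at $x$ with probability at least $\gamma^m$, independently of the noises and the later probes. So with positive probability there is no intrusion at all, and $Q(X_n^*)=\epsilon$ forever. □

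## §9. What remains open

These are results on convergence and not on speed. Under stable noise, $n$ probes bring the record process only to level $O(\log n)$.

We have not settled whether concavity is needed in Theorem 2. Nor do we know whether (9) suffices for convergence in probability when $0<\liminf h(t)/\log t<\infty$. By Theorem 3, a criterion for irregular noise must involve more than conditions (2) and (3).

## §10. References

S. Anily and A. Federgruen, "Simulated annealing methods with general acceptance probabilities," *Journal of Applied Probability*, vol. 24, pp. 657–667, 1987.

D. Antipov and B. Doerr, "Evolutionary algorithms are significantly more robust to noise when they ignore it," arXiv:2409.00306, 2024.

R. C. Ball, T. M. A. Fink, and N. E. Bowler, "Stochastic annealing," *Physical Review Letters*, vol. 91, 030201, 2003.

C. Bouttier and I. Gavra, "Convergence rate of a simulated annealing algorithm with noisy observations," *Journal of Machine Learning Research*, vol. 20, pp. 1–45, 2019.

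D. P. Connors and P. R. Kumar, "Simulated annealing type Markov chains and their order balance equations," *SIAM Journal on Control and Optimization*, vol. 27, pp. 1440–1461, 1989.

L. Devroye and A. Krzyżak, "Random search under additive noise," in: *Modeling Uncertainty*, (edited by M. Dror, P. L'Ecuyer and F. Szidarovszky), pp. 383–417, Kluwer Academic Publishers, Boston, 2002.

J. Geffroy, "Contributions à la théorie des valeurs extrêmes," *Publications de l'Institut de Statistique des Universités de Paris*, vol. 7, pp. 37–185, 1958.

S. B. Gelfand and S. K. Mitter, "Simulated annealing with noisy or imprecise energy measurements," *Journal of Optimization Theory and Applications*, vol. 62, pp. 49–62, 1989.

B. V. Gnedenko, "Sur la distribution limite du terme maximum d'une série aléatoire," *Annals of Mathematics*, vol. 44, pp. 423–453, 1943.

W. J. Gutjahr and G. Ch. Pflug, "Simulated annealing for noisy cost functions," *Journal of Global Optimization*, vol. 8, pp. 1–13, 1996.

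B. Hajek, "Cooling schedules for optimal annealing," *Mathematics of Operations Research*, vol. 13, pp. 311–329, 1988.

D. Mitra, F. Romeo, and A. Sangiovanni-Vincentelli, "Convergence and finite-time behavior of simulated annealing," *Advances in Applied Probability*, vol. 18, pp. 747–771, 1986.

S.-C. Park, I. G. Szendro, J. Neidhart, and J. Krug, "Phase transition in random adaptive walks on correlated fitness landscapes," *Physical Review E*, vol. 91, 042707, 2015.

R. Y. Rubinstein and I. Weissman, "The Monte Carlo method for global optimization," *Cahiers du Centre d'Études de Recherche Opérationnelle*, vol. 21, pp. 143–149, 1979.

Z. Zhou and X. Jiang, "Blind random search with noisy loss measurements: averaging, thresholding, and almost sure convergence," arXiv:2609.04636, 2026.
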